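# On the Query Complexity of Approximating the Number of Relevant Variables in a Low-Degree Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task of deciding, from queries, whether a polynomial of degree at most $d$ over $GF(2)$ has at most $k$ relevant variables or more than $(1+\gamma)k$. Ron and Tsur gave a non-adaptive algorithm for this task that makes $O(2^d\log(2/\gamma)/\gamma^2)$ queries. We determine how far their bound can be improved, for every $d\ge1$ and $0<\gamma\le1$, provided that $k\ge 400/\gamma^2+2d$ and that there are at least $13k$ variables. Non-adaptive algorithms require $\Omega(2^d/\gamma^2)$ queries, and adaptive algorithms require $\Omega(d/\gamma^2+2^d\log(2/\gamma))$ queries. We match both lower bounds up to constant factors. The same results, with $d=\lfloor\log(1/\eta)\rfloor$, hold for functions in which every relevant variable has influence at least $\eta$. Under the same conditions we also determine the non-adaptive complexity over every finite field, correcting a bound stated by Ron and Tsur.

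## 1 Introduction

One of the simplest measures of the complexity of a function $f:\{0,1\}^n\to\{0,1\}$ is the number $r(f)$ of its *relevant* variables, that is, the variables on which it depends. A variable may affect the function on very few inputs, so $r(f)$ cannot in general be approximated with few queries. The situation changes when $f$ is promised to belong to a suitable class. We consider the following problem.

> $\mathrm{Gap}(k,\gamma)$: Given query access to a function $f$ from a known class, accept if $r(f)\le k$ and reject if $r(f)>(1+\gamma)k$, in each case with probability at least $2/3$.

Throughout, $k\ge1$ is an integer and $0<\gamma\le1$.

Ron and Tsur [14] studied this problem for the class $\mathcal C_\eta$ of functions all of whose relevant variables have influence at least $\eta$. They solved it non-adaptively with $O(\log(2/\gamma)/(\eta\gamma^2))$ queries, independently of $k$ and $n$. Polynomials of degree at most $d$ over $GF(2)$ belong to $\mathcal C_{2^{-d}}$, so for them the bound is $O(2^d\log(2/\gamma)/\gamma^2)$.

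Each of the two main factors in this bound is known to be necessary on its own. Ron and Tsur proved a lower bound of $\Omega(2^d/d)$ for $d<\log k$, which holds even if only functions that are far from having few relevant variables must be rejected. Without that relaxation, $\Omega(2^d)$ follows by hiding a parity in a random subcube. The method of Blais, Brody and Matulef [3], together with the Gap-Hamming lower bound of Chakrabarti and Regev [6], gives $\Omega(1/\gamma^2)$ for linear functions when $k\ge1/\gamma^2$.

When $2^d=1/\gamma^2$, these bounds leave a quadratic gap, and we know of no later work that narrows it. In particular, finding relevant variables one at a time, as in Blais's junta tester [2], can take about $2^d$ queries for each variable found. Must the price of the degree and the price of the accuracy be multiplied?

**Our Results.** The answer depends on adaptivity. Our lower bounds assume that

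$$k\ge 400/\gamma^2+2d\qquad\text{and}\qquad n\ge13k. \tag{1}$$

In particular, they apply to every query bound that is independent of $k$ and $n$. All constants hidden in asymptotic notation are absolute.

For non-adaptive algorithms, the product cannot be avoided.

**Theorem 1.1** *Let $d\ge1$ and assume (1). Every non-adaptive algorithm for $\mathrm{Gap}(k,\gamma)$ on polynomials of degree at most $d$ over $GF(2)$ makes $\Omega(2^d/\gamma^2)$ queries.*

For adaptive algorithms, each factor must be multiplied by the logarithm of the other.

**Theorem 1.2** *Let $d\ge1$ and assume (1). Every algorithm for $\mathrm{Gap}(k,\gamma)$ on polynomials of degree at most $d$ over $GF(2)$ makes $\Omega\big(d/\gamma^2+2^d\log(2/\gamma)\big)$ queries.*

Both bounds are attained, even on the larger class $\mathcal C_\eta$.

**Theorem 1.3** *For all $k$, $n$, $\gamma$ and $0<\eta\le1/2$, the problem $\mathrm{Gap}(k,\gamma)$ on $\mathcal C_\eta$ can be solved non-adaptively with $O(1/(\eta\gamma^2))$ queries, and adaptively with*
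$$O\left(\frac{\log(1/\eta)}{\gamma^2}+\frac{\log(2/\gamma)}{\eta}\right)$$
*queries.*

Thus, under (1), the complexity for polynomials is $\Theta(2^d/\gamma^2)$ without adaptivity and $\Theta(d/\gamma^2+2^d\log(2/\gamma))$ with it. At $2^d=1/\gamma^2$ these are $\Theta(4^d)$ and $\Theta(d2^d)$. Taking $d=\lfloor\log(1/\eta)\rfloor$ shows that, under (1), Theorem 1.3 is tight for $\mathcal C_\eta$ as well.

The tool behind the adaptive algorithm also handles the exact problem.

**Theorem 1.4** *Let $f\in\mathcal C_\eta$, where $0<\eta\le1/2$. With success probability at least $2/3$:*

1. *If $r(f)\le k$, all relevant variables can be found with $O(k\log(2n)+\log(2k)/\eta)$ queries.*
2. *Whether $r(f)\le k$ can be decided with $O((k+1/\eta)\log(2k))$ queries.*

The second item is optimal when $k\ge800+4\log(1/\eta)$ and $n$ is at least a sufficiently large multiple of $k^2$. The term $\log(2k)/\eta$ is necessary by Theorem 1.2 with $\gamma=\sqrt{800/k}$. The term $k\log(2k)$ is necessary already for linear functions, by a result of Sağlam [15].

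Finally, we extend the non-adaptive bounds to all finite fields (Theorem 5.1). That theorem also shows that the upper bound stated in [14, Theorem 5.3] fails over every field with at least three elements.

Our lower bounds concern the problem without a distance parameter, so they do not supersede the $\Omega(2^d/d)$ bound of [14] for the relaxed problem. We also do not claim that Theorem 1.3 is tight when (1) fails.

**Techniques.** As in [14], our hard functions use $d-1$ variables as an address that selects a parity of the remaining variables. Such a function is a matrix with one row per address, and the task is to count its nonzero columns.

For Theorem 1.1 we fill a hidden set of columns with random entries, and put at most one nonzero entry in each other column. A rank argument shows that $q$ fixed queries can detect only $O(q/2^d)$ of the sparse columns on average. The use of a hidden set of variables to conceal variables of low influence is inspired by Chen et al. [7], whose hard functions have high degree.

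For the term $d/\gamma^2$ we start from the information lower bound of Hadar et al. [9] for detecting correlation between two strings. We scatter each string over many sparse rows, and show that a query then reveals on average only $O(1/d)$ bits about the strings. This step is a distributed data processing inequality in the spirit of Braverman et al. [4]. A related logarithmic factor appears in the work of Braverman and Oshman [5] on the broadcast model.

For the upper bound, we report each variable with probability at least a constant times its influence, while paying, beyond two queries, only for the variables reported. Quantum Fourier sampling gives such a report directly, as used by Atıcı and Servedio [1]. Our classical procedure starts from two points on which $f$ differs and passes them down a random tree of subcubes. The main difficulty is to avoid losing a constant factor in probability at every level. We combine this procedure with the random subsets of [14] and with randomized truncation, a standard way to remove the bias of an estimator (see [13]).

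**Organization.** Section 2 fixes notation and states the results we use. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 treats other domains and fields.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer.

**Definition 2.1** *The influence $\mathrm{Inf}_f(U)$ of a set $U$ of variables is $\Pr[f(x)\ne f(y)]$, where $x$ is uniform and $y$ is obtained from $x$ by resampling the variables in $U$.*

Influence is monotone in $U$ [8]. Hence, if $f\in\mathcal C_\eta$, every set containing a relevant variable has influence at least $\eta$. Polynomials of degree at most $d$ over $GF(2)$ lie in $\mathcal C_{2^{-d}}$ [14, Claim 4.2].

Mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats. For distributions $P$ and $P'$ at total variation distance $\Delta$, we use the standard inequalities
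$$2\Delta^2\le \mathrm{KL}(P\|P')\le\chi^2(P\|P')\qquad\text{and}\qquad 4\Delta^2\le\chi^2(P\|P').$$

The first result we need follows from [9, Equation (10) and Theorems 4 and 5 of the arXiv version].

**Theorem 2.1 ([9])** *Let $(X_j,Y_j)$, $j\in[N]$, be independent pairs of unbiased bits with $\Pr[X_j=Y_j]=(1+\rho)/2$. Alice holds $X$, Bob holds $Y$, and they run an interactive protocol with private randomness. Let $P^\rho$ be the distribution of its transcript $\Pi$. Then $\mathrm{KL}(P^\rho\|P^0)\le\rho^2 I(\Pi;X,Y)$, where the information is computed under correlation $\rho$.*

The second is the small-set expansion theorem at correlation $1/2$.

**Theorem 2.2 (see [11, Chapter 9])** *Let $A\subseteq\{0,1\}^m$ have density $\mu>0$. Choose $u$ uniformly in $A$, and obtain $y$ by resampling each coordinate of $u$ independently with probability $1/2$. Then $\Pr[y\in A]\le\mu^{1/3}$.*

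## 3 The Lower Bounds

In this section we prove Theorems 1.1 and 1.2. Assume (1), and set $B=2^{d-1}$ and $\kappa=k-d+1$. Then $\kappa\ge400/\gamma^2$ and $\kappa\ge k/2$.

Let $T$ be a matrix over $GF(2)$ with $N\le13\kappa$ columns and with $B$ rows $T_a$, indexed by $a\in\{0,1\}^{d-1}$. Define
$$f_T(a,x)=a_1\oplus\cdots\oplus a_{d-1}\oplus\langle T_a,x\rangle .$$
This is a polynomial of degree at most $d$ in at most $13k\le n$ variables. Setting $x=0$ shows that all the address variables are relevant. Hence $r(f_T)=d-1+c(T)$, where $c(T)$ is the number of nonzero columns of $T$. A query to $f_T$ amounts to a *row query* $(a,x)$, whose answer is $\langle T_a,x\rangle$.

**Definition 3.1** *A distribution on such matrices is **light** if it is a mixture of distributions, each of which has independent columns and satisfies $\mathrm E[c(T)]\le(1-\gamma)\kappa$. It is **heavy** if the same holds with $\mathrm E[c(T)]\ge(1+3\gamma)\kappa$.*

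**Claim 3.1** *Suppose that $\mathrm{Gap}(k,\gamma)$ on polynomials of degree at most $d$ has a $q$-query algorithm. For any light distribution and any heavy distribution, there is a deterministic algorithm making $q$ row queries whose answer sequences under the two distributions are at total variation distance at least $0.3$. It is non-adaptive if the original algorithm is.*

**Proof:** If $c(T)\le\kappa$ then $r(f_T)\le k$. If $c(T)>(1+2\gamma)\kappa$ then $r(f_T)>k+2\gamma\kappa\ge(1+\gamma)k$.

When the columns are independent, $\mathrm{Var}[c(T)]\le13\kappa/4$. By Chebyshev's inequality, $c(T)$ deviates from its mean by $\gamma\kappa$ or more with probability at most $13/(4\gamma^2\kappa)<0.01$. The acceptance probabilities under the two distributions therefore differ by at least $1/3-0.02>0.3$. Some fixing of the algorithm's coins preserves this difference. ■

Theorem 1.2 is the combination of the bounds in the next two subsections.

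### 3.1 The Term $2^d\log(2/\gamma)$

Set
$$w=\lceil10\gamma\kappa\rceil,\qquad s=\left\lfloor \frac{2(1-\gamma)\kappa}{w}\right\rfloor+1,\qquad N_0=\left\lfloor(1-\gamma)\kappa-\frac{(s-1)w}2\right\rfloor .$$
Then $w\le11\gamma\kappa$, $N_0\ge0$, and $s\ge\max\{1,2(1-\gamma)/(11\gamma)\}\ge1/(11\gamma)$. The matrix consists of $N_0$ all-one columns and $s$ blocks of $w$ columns each. It has at most $2\kappa+w\le13\kappa$ columns.

In the distribution $\mathcal H$, each block independently chooses a uniformly random row, has uniformly random entries in that row, and is zero elsewhere. The distribution $\mathcal L$ is obtained from $\mathcal H$ by zeroing one uniformly chosen block. Given the chosen rows and the zeroed block, the columns are independent. Under $\mathcal L$, the expected number of nonzero columns lies between $(1-\gamma)\kappa-1$ and $(1-\gamma)\kappa$. Under $\mathcal H$ it is larger by $w/2\ge5\gamma\kappa$. So $\mathcal L$ is light and $\mathcal H$ is heavy.

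Take the algorithm given by Claim 3.1. Let its *detailed transcript* record, for each query, the separate contribution of every block to the answer. This determines the answers, and hence the queries. Under $\mathcal H$, a detailed transcript $\pi$ has probability $\prod_{i=1}^s p_i(\pi)$, where $p_i(\pi)$ is the probability that block $i$ makes the contributions recorded in $\pi$ on the queries of $\pi$.

Let $E_i$ be the event that all contributions of block $i$ are zero. Suppose that $\pi\in E_i$ makes $q_a$ queries to row $a$. A uniform vector satisfies $q_a$ homogeneous linear equations with probability at least $2^{-q_a}$, so by convexity
$$p_i(\pi)\ge\frac1B\sum_a2^{-q_a}\ge2^{-q/B}.$$

Put $L_i(\pi)=1/p_i(\pi)$ on $E_i$, and $L_i(\pi)=0$ otherwise. Relative to the transcript distribution under $\mathcal H$, the transcript distribution with block $i$ zeroed has density $L_i$. The one with two distinct blocks $i,j$ zeroed has density $L_iL_j$. Hence, under $\mathcal H$,
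$$\mathrm E[L_i]=\mathrm E[L_iL_j]=1\qquad\text{and}\qquad \mathrm E[L_i^2]\le2^{q/B}.$$
The transcript distribution under $\mathcal L$ has density $\frac1s\sum_iL_i$, and its $\chi^2$-divergence is the variance of this density. Therefore
$$4(0.3)^2\le\mathrm{Var}\Big[\frac1s\sum_iL_i\Big]\le\frac{2^{q/B}-1}{s}.$$
We conclude that $q\ge B\log(1+0.36s)=\Omega(2^d\log(2/\gamma))$.

When $\gamma>1/100$, this already proves Theorems 1.1 and 1.2. For the rest of the section we assume $\gamma\le1/100$.

### 3.2 The Term $d/\gamma^2$

Let $X,Y\in\{0,1\}^N$ be as in Theorem 2.1, with $\rho\ge0$. Write $Z_j=(X_j,Y_j)$ and $Z=(Z_1,\dots,Z_N)$. Suppose first that $d\ge3$, and put $m=B/2\ge2$ and $p=1/m$.

Give $m$ rows to Alice and the other $m$ to Bob. Given $Z$, the entries of $T$ are independent. The entry $T_{a,j}$ equals 1 with probability $pX_j$ if Alice owns row $a$, and with probability $pY_j$ if Bob does. Call the resulting distribution $\mathcal D_\rho$.

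The columns are independent. Put $u=(1-p)^m\in[1/4,1/e]$. Each column is nonzero with probability
$$\alpha_\rho=1-\mathrm E[u^{X_j+Y_j}]=1-\frac{(1+u)^2}4-\rho\,\frac{(1-u)^2}4 .$$
In particular,
$$\alpha_0\ge1/2\qquad\text{and}\qquad\alpha_\rho\le\alpha_0-\rho/11. \tag{2}$$
Choose $N=\lceil(1+3\gamma)\kappa/\alpha_0\rceil$, which lies in $[\kappa,3\kappa]$, and $\rho=55\gamma$. Then $\mathcal D_0$ is heavy. Since $N\alpha_\rho\le(1+3\gamma)\kappa+1-5\gamma\kappa\le(1-\gamma)\kappa$, the distribution $\mathcal D_\rho$ is light.

The next claim is the source of the factor $d$.

**Claim 3.2** *Let $\Pi$ be the sequence of answers received by a deterministic algorithm that makes $q$ row queries to $T\sim\mathcal D_\rho$. Then $I(\Pi;Z)\le1024\,q/\lambda$, where $\lambda=\frac12\ln(1+m/2)$.*

**Proof:** We begin with an inequality for Bernoulli distributions, of which sharp versions are known [12]. For $v\in[0,1]$, put $v_s=p+s(v-p)$. Taylor's formula and the bound $v_s\le p+s$ give
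$$\mathrm{KL}(\mathrm{Ber}(v)\|\mathrm{Ber}(p))=(v-p)^2\int_0^1\frac{(1-s)\,ds}{v_s(1-v_s)}\ge\frac{(v-p)^2}2\int_0^{1/2}\frac{ds}{p+s}=\lambda(v-p)^2. \tag{3}$$

Fix a column $j$ and a value $z$ of $Z_{-j}$, the list of all the other pairs. Let $P_\zeta$ be the distribution of $\Pi$ given $Z_{-j}=z$ and $Z_j=\zeta$.

For now, work under the conditioning $Z_{-j}=z$, $Z_j=(1,1)$. Let $p_{a,t}$ be the probability that $T_{a,j}=1$ given the first $t$ answers. For each $a$, this is a martingale starting at $p$. The rows are independent, and each answer constrains a single row. So the rows remain independent given the answers, and at each step $p_{a,t}$ can change only for the row that is queried.

The distribution of $T$ given $Z_{-j}=z$ and $Z_j=\zeta$ is obtained from the present one by conditioning on $T_{a,j}=0$ for all $a\in W$. Here $W$ is the set of rows whose owner's bit in $\zeta$ is 0. By Bayes' rule, the density of $P_\zeta$ relative to $P_{11}$ is $L_q$, where
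$$L_t=\frac{\Pr[T_{a,j}=0\text{ for all }a\in W\mid\text{first $t$ answers}]}{(1-p)^{|W|}}=\prod_{a\in W}\frac{1-p_{a,t}}{1-p}.$$
The sequence $L_t$ is a martingale with $L_0=1$. At most one factor changes in each step, and $(1-p)^{-|W|}\le u^{-2}\le16$. Thus
$$(L_t-L_{t-1})^2\le256\sum_a(p_{a,t}-p_{a,t-1})^2 .$$
Martingale increments are orthogonal. Summing over $t$ and applying (3), we get
$$\chi^2(P_\zeta\|P_{11})\le256\sum_a\mathrm E[(p_{a,q}-p)^2]\le\frac{256}\lambda\sum_aI\big(\Pi;T_{a,j}\mid Z_j=(1,1),Z_{-j}=z\big).$$

We now remove the conditioning. We have $I(\Pi;Z_j\mid Z_{-j}=z)\le\max_\zeta\mathrm{KL}(P_\zeta\|P_{11})$. Also, $Z_j=(1,1)$ with probability at least $1/4$, independently of $Z_{-j}$. Averaging over $z$ gives
$$I(\Pi;Z_j\mid Z_{-j})\le\frac{1024}\lambda\sum_aI(\Pi;T_{a,j}\mid Z).$$
Finally, the pairs $Z_j$ are independent, and so are the entries of $T$ given $Z$. Hence
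$$I(\Pi;Z)\le\sum_jI(\Pi;Z_j\mid Z_{-j})\le\frac{1024}\lambda\sum_{a,j}I(\Pi;T_{a,j}\mid Z)\le\frac{1024}\lambda I(\Pi;T\mid Z).$$
The last information is at most $q\ln 2\le q$, since $\Pi$ consists of $q$ bits. ■

Apply Claim 3.1 to $\mathcal D_\rho$ and $\mathcal D_0$. Alice and Bob can simulate the resulting algorithm: each samples their own rows with private coins, and the owner of each queried row announces the answer. The transcript of this protocol is $\Pi$. By Theorem 2.1 and Claim 3.2,
$$2(0.3)^2\le\mathrm{KL}(P^\rho\|P^0)\le(55\gamma)^2\cdot1024\,q/\lambda .$$
Since $\lambda=\frac12\ln(1+2^{d-3})=\Omega(d)$, we obtain $q=\Omega(d/\gamma^2)$.

For $d\le2$, let every row of $T$ be $X\oplus Y$. Then $\alpha_\rho=(1-\rho)/2$ satisfies (2), and we choose $N$ and $\rho$ as before. A query is simulated with two bits of communication, so Theorem 2.1 gives $0.18\le2q\rho^2$. This completes the proof of Theorem 1.2. ■

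### 3.3 Non-Adaptive Algorithms

**Proof of Theorem 1.1:** Let $N=2\kappa$ and $\tau=\lceil\kappa/4\rceil$. The light and the heavy distribution begin with the same choices:

- an integer $t$, uniform in $\{0,\dots,\tau-1\}$;
- a uniformly random set $M\subseteq[N]$ of size $t$;
- an independent uniformly random row $a_j$ for each $j\notin M$.

The columns in $M$ receive independent uniform entries. A column $j\notin M$ is zero outside row $a_j$, where it holds an independent Bernoulli variable $\xi_j$. Let $\beta\le1$ be the probability that a uniform column is nonzero. The mean of $\xi_j$ in the two distributions is, respectively,
$$p_L=\frac{(1-\gamma)\kappa-\beta t}{N-t}\qquad\text{and}\qquad p_H=\frac{(1+3\gamma)\kappa-\beta t}{N-t}.$$
These values make the distributions light and heavy. Since $t<\kappa/4$ and $\gamma\le1/100$, both values lie in $[1/3,2/3]$ and they differ by at most $3\gamma$. Hence $\mathrm{KL}(\mathrm{Ber}(p_L)\|\mathrm{Ber}(p_H))\le41\gamma^2$.

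Fix the $q$ queries given by Claim 3.1. Let $\phi_{a,j}$ be the vector listing the $j$th coordinates of the queries to row $a$, and let $V_a(M)=\mathrm{span}\{\phi_{a,i}:i\in M\}$. The vector of answers from row $a$ is
$$\sum_{i\in M}T_{a,i}\,\phi_{a,i}+\sum_{j\notin M:\ a_j=a}\xi_j\,\phi_{a,j}.$$

Condition on $M$ and the rows $a_j$. The first sum is uniform in $V_a(M)$, independently for different $a$ and independently of the $\xi_j$. Call $j\notin M$ *visible* if $\phi_{a_j,j}\notin V_{a_j}(M)$. A column that is not visible shifts the first sum by an element of $V_{a_j}(M)$, so it has no effect on the distribution of the answers. The answers can therefore be generated from the visible $\xi_j$ alone. By data processing, and then by convexity of divergence,
$$0.18\le41\gamma^2\cdot\mathrm E[\text{number of visible columns}]. \tag{4}$$

To bound the expectation, let $h(M)=\sum_a\dim V_a(M)$. This function is monotone and takes values in $[0,q]$. Given $M$, a column $j\notin M$ is visible with probability exactly $(h(M\cup\{j\})-h(M))/B$. Let $h_t$ be the average of $h$ over sets of size $t$. The expected number of visible columns is
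$$\frac1\tau\sum_{t=0}^{\tau-1}\frac{(N-t)(h_{t+1}-h_t)}B\le\frac{N(h_\tau-h_0)}{\tau B}\le\frac{8q}B .$$
Together with (4), this gives $q=\Omega(B/\gamma^2)$. ■

## 4 The Algorithms

In this section we prove Theorems 1.3 and 1.4.

### 4.1 Reporting Variables According to Their Influence

Fix $g:\{0,1\}^m\to\{0,1\}$, and put $D=\lceil\log m\rceil+1$ and $\theta=D/(D+1)$. For a subcube $C$, let $\mu(C)$ be the mean of $g$ on $C$, and let $\sigma(C)=\mu(C)(1-\mu(C))$. The *free set* of $C$ is the set of coordinates that are not fixed in $C$.

A *witness* in $C$ is a pair $(u,v)$ of points of $C$ with $g(u)=1$ and $g(v)=0$. There are $\sigma(C)|C|^2$ witnesses in $C$. Given one, binary search between $u$ and $v$ finds, with at most $D$ queries, a free coordinate of $C$ that is relevant to $g$.

The procedure in Figure 1 passes a witness to a smaller subcube.

> **Descend**
>
> Input: a subcube $C$, a witness $(u,v)$ in $C$, and a subset $S'$ of the free set of $C$.
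>
> 1. Draw $z$ uniformly from $C$. Let $w$ be the point among $u,v$ for which $g(w)\ne g(z)$. Let $C'$ be the subcube with free set $S'$ that contains $w$.
> 2. Draw $D$ independent uniform points from $C'$. If all have value $g(w)$, fail. Otherwise return $C'$, together with the witness formed by $w$ and the first point of the other value.

*Figure 1: Descend.*

**Claim 4.1** *Suppose $(u,v)$ is a uniformly random witness in $C$. Each subcube $C'\subseteq C$ with free set $S'$ is returned with probability at least*
$$\theta\cdot\frac{|C'|}{|C|}\cdot\frac{\sigma(C')}{\sigma(C)}.$$
*Given that $C'$ is returned, the returned witness is uniform among the witnesses in $C'$.*

**Proof:** Write $\mu=\mu(C)$ and $\mu'=\mu(C')$. We may assume $0<\mu'<1$. Put
$$\alpha=\sum_{i=0}^{D-1}(\mu')^i\qquad\text{and}\qquad\beta=\sum_{i=0}^{D-1}(1-\mu')^i.$$

Fix a witness $(u',v')$ in $C'$. We have $w=u'$ with probability $(1-\mu)/(\mu|C|)$, and then Step 2 selects $v'$ with probability $\alpha/|C'|$. Symmetrically, $w=v'$ with probability $\mu/((1-\mu)|C|)$, and then Step 2 selects $u'$ with probability $\beta/|C'|$. So $(u',v')$ is returned with probability
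$$\frac{(1-\mu)^2\alpha+\mu^2\beta}{\sigma(C)\,|C|\,|C'|}.$$
This is the same for all $\sigma(C')|C'|^2$ witnesses in $C'$. It remains to show that the numerator is at least $\theta$.

By the Cauchy–Schwarz inequality, the numerator is at least $(1/\alpha+1/\beta)^{-1}$. Since $(1-\mu')\alpha=1-(\mu')^D$ and $\alpha\ge D(\mu')^{D-1}$,
$$\frac1\alpha=1-\mu'+\frac{(\mu')^D}\alpha\le1-\mu'+\frac{\mu'}D .$$
Likewise $1/\beta\le\mu'+(1-\mu')/D$. Thus $1/\alpha+1/\beta\le1+1/D=1/\theta$. ■

We apply Descend recursively, as shown in Figure 2. The coordinate deleted in Step 2 of Explore is found from fresh points, so that the sets passed to Descend are independent of the witness.

> **Sweep**
>
> Draw two independent uniform points from $\{0,1\}^m$. If their values differ, call Explore on the whole cube, with the witness they form and with $h=D$.
>
> **Explore**
>
> Input: a subcube $C$ with free set $S$, a witness $(u,v)$ in $C$, and an integer $h\ge0$.
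>
> 1. Run binary search on $(u,v)$ and report the coordinate found. If $h=0$, stop.
> 2. Draw two independent uniform points from $C$. If their values differ, run binary search on them, report the coordinate found, and *delete* it from $S$.
> 3. Split the remaining coordinates of $S$ into $S_1$ and $S_2$ by independent fair coins.
> 4. For $b=1,2$, run Descend on $C$, $(u,v)$ and $S_b$. If it returns a subcube and a witness, call Explore on them with $h-1$.

*Figure 2: Sweep and Explore.*

The calls to Explore occupy positions in a binary tree of depth $D$. Conditioned on there being a call at a given position with a given subcube, its witness is uniform. This is clear at the root, and follows for the other positions from Claim 4.1 by induction.

Let $R$ be the set of coordinates reported by Sweep. All of them are relevant to $g$.

**Claim 4.2** *For every coordinate $j$, we have $\Pr[j\in R]\ge\mathrm{Inf}_g(\{j\})/(2e)$.*

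**Proof:** Let $C$ be a subcube whose free set $S$ contains $j$. Let $\nu(C)$ be the average of $\sigma$ over the edges of $C$ in direction $j$. By concavity, $\nu(C)\le\sigma(C)$.

Let $P_h(C)$ be the probability that Explore, together with its recursive calls, reports $j$ when given $C$, a uniform witness and $h$. If $g$ is constant on $C$, set $P_h(C)=0$. We prove by induction on $h$ that
$$\sigma(C)P_h(C)\ge\theta^h\left(1-\frac{|S|-1}{2^h}\right)\nu(C). \tag{5}$$

If $g$ is constant on $C$, both sides vanish, so assume it is not. Let $h=0$. If $S=\{j\}$, then Step 1 reports $j$, and (5) follows from $\sigma(C)\ge\nu(C)$. If $|S|\ge2$, the right-hand side is not positive.

Let $h\ge1$, and condition on the outcome of Step 2. If $j$ is deleted then it is reported, and the required bound again follows from $\sigma(C)\ge\nu(C)$. Otherwise, condition also on the split, and let $S'$ be the part containing $j$. The witness is still uniform. By Claim 4.1 and the induction hypothesis, $\sigma(C)$ times the conditional probability of reporting $j$ is at least
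$$\theta\sum_{C'}\frac{|C'|}{|C|}\,\sigma(C')P_{h-1}(C')\ \ge\ \theta^h\left(1-\frac{|S'|-1}{2^{h-1}}\right)\nu(C).$$
Here the sum is over the subcubes of $C$ with free set $S'$, and we used that the average of $\nu(C')$ is $\nu(C)$. Over the random split, $\mathrm E[|S'|-1]\le(|S|-1)/2$. This proves (5).

For the whole cube $C$, Sweep calls Explore with probability $2\sigma(C)$, and $2\nu(C)=\mathrm{Inf}_g(\{j\})$. The claim follows from (5), because $\theta^D\ge1/e$ and $2^D\ge2m$. ■

**Claim 4.3** *The expected number of queries made by Sweep is at most $2+O(D)\cdot\mathrm E|R|$.*

**Proof:** A call to Explore makes $O(D)$ queries, not counting its recursive calls. So it suffices to bound the expected number of calls.

The leaves of the tree of calls have pairwise disjoint free sets, and each reports one of its free coordinates. Hence there are at most $|R|$ leaves. It follows that at most $|R|$ calls have $h=0$, and that at most $|R|$ calls have two children. No coordinate is deleted twice, so at most $|R|$ calls perform a deletion.

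Say that a call is *productive* if it performs a deletion or has two children. There are at most $2|R|$ productive calls. We show that a call with $h\ge1$, conditioned on its position and its subcube $C$, is productive with probability at least $1/15$. By symmetry, assume $\mu=\mu(C)\le1/2$.

- If $\mu\ge1/27$, a deletion occurs with probability $2\mu(1-\mu)\ge52/729>1/15$.
- If $\mu<1/27$, condition on there being no deletion. Descend can fail on $S_b$ only if $g(z)=1$, or if $w=u$ and the first point drawn from $C'$ has value 1. The first event has probability $\mu$. The point $u$ is uniform in $C\cap g^{-1}(1)$, and $S_b$ is an independent uniformly random subset of the free set. By Theorem 2.2, the second event has probability at most $\mu^{1/3}$. So both runs succeed with probability at least $1-2/27-2/3>1/15$.

Summing over positions, the expected number of calls with $h\ge1$ is at most $30\,\mathrm E|R|$. The expected total is at most $31\,\mathrm E|R|$. ■

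### 4.2 Finding the Relevant Variables

Let $f\in\mathcal C_\eta$, and let $U_1,\dots,U_m$ be disjoint sets of variables, which we call *blocks*. A block is *relevant* if it contains a relevant variable. As in [8, 2], we work with blocks to avoid any dependence on $n$.

A *round* operates on the blocks that have not yet been reported. It draws independent uniform points $x^0,x^1\in\{0,1\}^n$ and defines a function $g$ with one input bit $z_j$ for each such block $U_j$. The value $g(z)$ is the value of $f$ at the point that agrees with $x^1$ on the blocks with $z_j=1$, and with $x^0$ elsewhere. The round runs Sweep on $g$ and reports the blocks whose coordinates Sweep reports.

**Claim 4.4** *In $t$ rounds, only relevant blocks are reported, and each relevant block remains unreported with probability at most $e^{-\eta t/11}$. If there are $\ell$ relevant blocks, the expected number of queries is at most $2t+O(\ell\log(2m))$.*

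**Proof:** If $z_j$ is relevant to $g$, then $U_j$ is relevant to $f$. For fixed $z$, the inputs to $f$ that correspond to $z$ and to $z$ with bit $j$ flipped are a uniform point and its resampling on $U_j$. Hence $\mathrm E[\mathrm{Inf}_g(\{j\})]=\mathrm{Inf}_f(U_j)/2$.

By Claim 4.2, each round reports a given unreported relevant block with probability at least $\eta/(4e)\ge\eta/11$, whatever happened earlier. No block is reported in two different rounds, so the query bound follows from Claim 4.3. ■

**Proof of Theorem 1.4:** For the first item, make each variable a block and run $\lceil11\ln(10k)/\eta\rceil$ rounds. Some relevant variable is missed with probability at most $1/10$. Stopping when the number of queries exceeds ten times the bound of Claim 4.4 for $\ell=k$ adds at most $1/10$ to the error.

For the second item, assign the variables independently and uniformly to $m=5k(k+1)$ blocks, and run $\lceil11\ln(10(k+1))/\eta\rceil$ rounds. Reject if more than $k$ blocks are reported, or as soon as the number of queries exceeds ten times the bound of Claim 4.4 for $\ell=k$. Otherwise accept.

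If $r(f)\le k$, we reject with probability at most $1/10$. If $r(f)>k$, fix $k+1$ relevant variables. Two of them share a block with probability at most $1/10$, and one of their blocks is missed with probability at most $1/10$. So we reject with probability at least $4/5$. ■

### 4.3 Estimating Their Number

Let $p_r=1-(1-\frac1{2k})^r$. As in [14], we estimate $p_{r(f)}$, the probability that a random set of density $1/(2k)$ contains a relevant variable. Figure 3 gives an unbiased estimator.

> **Estimate**
>
> Input: an integer $m$ with $1\le m\le k$.
>
> 1. Independently for each variable, place it in $U_j$ with probability $1/(2k)$ for each $j\in[m]$, and in no block with the remaining probability.
> 2. Draw an integer $L\ge1$ with $\Pr[L\ge i]=2^{1-i}$.
> 3. Run $L$ stages, each consisting of $\lceil11\ln(8m)/\eta\rceil$ rounds. Let $Y_i$ be the fraction of the $m$ blocks that are reported in stage $i$.
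> 4. Return $\hat Y=\sum_{i\le L}2^{i-1}Y_i$.

*Figure 3: Estimate.*

**Claim 4.5** *We have $\mathrm E[\hat Y]=p_{r(f)}$ and $\mathrm{Var}[\hat Y]\le3/m$. The expected number of queries is $O((m+1/\eta)\log(2m))$.*

**Proof:** For the analysis, let the stages continue forever, independently of $L$. Almost surely, $Y=\sum_{i\ge1}Y_i$ is the fraction of relevant blocks. Hence $\mathrm E[\hat Y]=\mathrm E[Y]=p_{r(f)}$.

Two given blocks are both irrelevant with probability $(1-\frac1k)^{r(f)}\le(1-\frac1{2k})^{2r(f)}$. So the indicators of relevance have non-positive covariances, and $\mathrm{Var}[Y]\le1/(4m)$.

Next,
$$\hat Y-Y=\sum_{i\ge2}\big(2^{i-1}\mathbf 1[L\ge i]-1\big)Y_i .$$
The coefficient of $Y_i$ is independent of $Y_i$ and has second moment at most $2^{i-1}$. By Claim 4.4, $\mathrm E[Y_i^2]\le\mathrm E[Y_i]\le(8m)^{1-i}$. The triangle inequality in $L^2$ now gives
$$\|\hat Y-Y\|_2\le\sum_{i\ge2}(4m)^{(1-i)/2}\le\frac1{\sqrt m}.$$
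Thus $\hat Y$ has standard deviation at most $1.5/\sqrt m$. The query bound follows from Claim 4.4 and $\mathrm E[L]=2$. ■

**Proof of Theorem 1.3:** If $r\le k$ then $p_r\le p_k$. If $r>(1+\gamma)k$ then
$$p_r-p_k\ge\Big(1-\frac1{2k}\Big)^k\big(1-e^{-\gamma/2}\big)\ge\frac\gamma6 .$$
Average $\lceil4320/(m\gamma^2)\rceil$ independent runs of Estimate, and accept if and only if the average is below $p_k+\gamma/12$. By Chebyshev's inequality, the error probability is at most $1/10$. For $m\le\min\{k,1/\gamma^2\}$, the expected number of queries is
$$O\left(\Big(\frac1{\gamma^2}+\frac1{m\eta\gamma^2}\Big)\log(2m)\right). \tag{6}$$
Stopping at ten times this bound adds at most $1/10$ to the error.

For the non-adaptive algorithm, take $m=1$. A round then reports its single block exactly when the first two points of Sweep have different values, so Explore need not be run. These points can be chosen in advance for all rounds, and (6) is $O(1/(\eta\gamma^2))$.

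For the adaptive algorithm, let $A\le A'$ be the numbers $1/\gamma^2$ and $1/\eta$ in sorted order, and put $m=\lfloor A\rfloor$. If $m\le k$, then (6) is $O(A'\log(2A))$. If $m>k$, the second item of Theorem 1.4 solves the problem within the same bound. Finally, $A'\log(2A)$ equals either $\log(2/\eta)/\gamma^2$ or $\log(2/\gamma^2)/\eta$, and both are within the claimed bound. ■

## 5 Extensions to Other Domains and Fields

Theorems 1.3 and 1.4 remain true for functions with any finite range, over any finite product domain with a product distribution that we can sample. Influence is defined by resampling from this distribution, and it is still monotone [2].

In each round we draw $x^0$ and $x^1$ from the given distribution, and compose $f$ with a fresh uniformly random map from its range to $\{0,1\}$. The function $g$ is then again a Boolean function on a Boolean cube. The random map halves its expected influences, so all the proofs hold with 22 in place of 11.

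Now let $F$ be a field with $Q$ elements. For an integer $t=\ell(Q-1)+b$ with $\ell\ge0$ and $0\le b<Q-1$, put
$$\delta(t)=(Q-b)\,Q^{-\ell-1}.$$
A nonzero function given by a polynomial of degree at most $t$ over $F$ is nonzero on at least a $\delta(t)$ fraction of its inputs [10]. It is immediate from the formula that $\delta(t+1)\ge\delta(t)/2$.

**Theorem 5.1** *Let $F$ be a finite field, let $d\ge1$, and assume (1). On polynomials $F^n\to F$ of degree at most $d$, the non-adaptive query complexity of $\mathrm{Gap}(k,\gamma)$ is $\Theta(1/(\delta(d)\gamma^2))$. Every algorithm, adaptive or not, makes $\Omega(1/\delta(d))$ queries.*

**Proof:** Suppose $x_i$ is relevant. The difference between $f(x)$ and the value obtained by replacing $x_i$ with a new variable is a nonzero function of degree at most $d$. So $x_i$ has influence at least $\delta(d)$, and the upper bound follows from the extension of Theorem 1.3.

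For the lower bounds, write $d-1=\ell(Q-1)+b$ and use address variables $z_0,\dots,z_\ell$. Choose $\lfloor Q/(Q-b)\rfloor$ disjoint subsets of $F$ of size $Q-b$. An address is a pair $a=(E,c)$, where $E$ is one of these subsets and $c\in F^\ell$. The polynomials
$$\psi_a(z)=\prod_{y\in F\setminus E}(z_0-y)\ \prod_{i=1}^\ell\big(1-(z_i-c_i)^{Q-1}\big)$$
have degree $d-1$ and pairwise disjoint nonempty supports. Their number is
$$B=Q^\ell\left\lfloor\frac Q{Q-b}\right\rfloor\ge\frac1{2\delta(d-1)}\ge\frac1{4\delta(d)} .$$

For a matrix $T$ over $F$ with one row per address, let
$$f_T(z,x)=z_0+\cdots+z_\ell+\sum_a\psi_a(z)\langle T_a,x\rangle .$$
Then $r(f_T)=\ell+1+c(T)$, and a query to $f_T$ is answered with at most one row query. Put $\kappa=k-\ell-1$. Since $\ell+1\le d$, we again have $\kappa\ge400/\gamma^2$ and $\kappa\ge k/2$, so Claim 3.1 holds.

Consider matrices with $3\kappa+1$ columns. An algorithm must distinguish the zero matrix from one in which a single uniformly random row is all ones and the other rows are zero. With $q$ queries, its advantage is at most $q/B$. Hence $q\ge B/3$. This proves the last assertion, and also the non-adaptive bound for $\gamma>1/100$.

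For $\gamma\le1/100$, the argument of Section 3.3 applies over $F$ without change, and gives $q=\Omega(B/\gamma^2)$. ■

Theorem 5.3 of [14], in the version of July 19, 2011, states an upper bound that for constant $\gamma$ is $O((Q/(Q-1))^d)$. For $d=\ell(Q-1)$ this is $O(e^\ell)$, whereas Theorem 5.1 requires $\Omega(Q^\ell)$ queries. That bound therefore fails for every $Q\ge3$. For constant $\gamma$, and under (1), the correct order is $1/\delta(d)$.

## References

[1] A. Atıcı and R. A. Servedio. Quantum algorithms for learning and testing juntas. *Quantum Information Processing*, 6(5), 2007.

[2] E. Blais. Testing juntas nearly optimally. In *Proceedings of STOC*, 2009.

[3] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21(2), 2012.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC*, 2016.

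[5] M. Braverman and R. Oshman. On information complexity in the broadcast model. In *Proceedings of PODC*, 2015.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

[7] X. Chen, R. A. Servedio, L.-Y. Tan, E. Waingarten, and J. Xie. Settling the query complexity of non-adaptive junta testing. In *Proceedings of CCC*, 2017.

[8] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4), 2004.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *Proceedings of STOC*, 2019. arXiv:1901.09100.

[10] T. Kasami, S. Lin, and W. W. Peterson. New generalizations of the Reed–Muller codes, Part I: Primitive codes. *IEEE Transactions on Information Theory*, 14(2), 1968.

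[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Transactions on Information Theory*, 51(5), 2005.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[14] D. Ron and G. Tsur. On approximating the number of relevant variables in a function. Version of July 19, 2011.

[15] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *Proceedings of FOCS*, 2018.
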